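\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Matroid Optimization with an Imprecise Oracle:\\ Tight Error Dependence and Additive Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cheap but unreliable oracle can reduce the number of expensive independence queries needed to find a maximum-weight basis of a matroid. Eberle et al.\ (NeurIPS 2024) showed how to exploit such an oracle without ever exceeding $(1+1/k)n$ expensive queries on $n$ elements. In return, each error of the cheap oracle becomes about $k$ times as costly. We remove this multiplicative loss. Our deterministic algorithm never exceeds $n+s$ queries, for any chosen $s\geq 1$. If fewer than $s-1$ elements must be removed from the predicted basis, its error dependence is optimal up to a constant number of queries per removal. We prove that this threshold is exact, and that two queries per missing element are necessary as well as sufficient. With randomization the threshold disappears: one algorithm uses at most $n+2$ queries in expectation and, on every run, has the same error dependence up to a constant per removal.
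\end{abstract}

\section{Introduction}

We consider the problem of finding a maximum-weight basis of a matroid in the \emph{two-oracle model} of Eberle, Hommelsheim, Lindermayr, Liu, Megow and Schl\"oter~\cite{EHL}.

The input is a weighted ground set $E$ of $n$ elements with two independence oracles. The \emph{clean} oracle describes the matroid $\cM=(E,\cI)$ that we want to optimize over, and each call to it is charged. The \emph{dirty} oracle is free and describes a matroid $\cM_d$ that may or may not resemble $\cM$. Let $r$ and $r_d$ be the two ranks. The greedy algorithm~\cite{Edm} ignores $\cM_d$ and makes $n$ clean queries. One hopes to do better by repairing an optimal basis of $\cM_d$. The errors $\eta_A$ and $\eta_R$ count the additions and removals that such a repair requires.

As is usual for algorithms with predictions~\cite{MV}, there are three goals. The number of clean queries should be small when $\cM_d=\cM$ (\emph{consistency}), grow slowly with the errors, and stay close to $n$ on all inputs (\emph{robustness}). The main theorem of~\cite[Theorem~3.8]{EHL} gives, for each integer $k\ge1$, the bound
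\begin{equation}\label{eq:old}
\min\Big\{n-r+k+(k+1)\,\eta_A+(k+1)\lceil\log r_d\rceil\,\eta_R,\ \Big(1+\frac1k\Big)n\Big\}.
\end{equation}
All logarithms are binary. We know of no later improvement. In~\eqref{eq:old}, better robustness makes the consistency and both error terms worse. We determine how much of this loss is unavoidable.

\subsection{Our results}

Write $\varphi_c(x)=x\,(\log(r_d/x)+c)$, with $\varphi_c(0)=0$.

\begin{enumerate}
\item[1.] \textbf{An improved two-oracle algorithm:} For each integer $k\geq1$, a maximum-weight basis can be found deterministically with at most
\[
\min\Big\{n-r+k+2\eta_A+\max\{k\eta_R,\ \varphi_5(\eta_R)\},\ \ n+\frac{r_d}{k},\ \ n+\eta_R+1\Big\}
\]
clean queries (Theorem~\ref{thm:main}).
\end{enumerate}

The cost of an addition drops from $k+1$ to $2$. The cost of a removal drops from the product $(k+1)\lceil\log r_d\rceil$ to the maximum of $k$ and $\log(r_d/\eta_R)+5$. For $r_d>16$, each term is at most its counterpart in~\eqref{eq:old}. The bound follows from a sharper statement, in which robustness costs nothing until $\eta_R$ reaches a threshold.

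\begin{enumerate}
\item[2.] \textbf{An exact threshold:} For each integer $s\geq1$, there is a deterministic algorithm with robustness $n+s$ that makes at most
\begin{equation}\label{eq:new}
n-r+1+2\eta_A+\varphi_5(\eta_R)
\end{equation}
clean queries whenever $\eta_R<\max\{1,s-1\}$ (Theorem~\ref{thm:threshold}). Conversely, every deterministic algorithm with robustness $n+s$ and the optimal consistency $n-r+1$ makes at least $n$ queries on some instance with $\eta_A=0$ and $\eta_R\le\max\{1,s-1\}$ (Theorem~\ref{thm:lb-threshold}).
\end{enumerate}

For example, with robustness $n+3$ we handle a single removal in $n-r+\log r_d+6$ queries. To get this robustness from~\eqref{eq:old} one needs $k>n/4$, and for $r_d>16$ its first term then exceeds $n$.

\begin{enumerate}
\item[3.] \textbf{Tight error dependence:} Suppose a deterministic algorithm has a guarantee of the form $n-r+f(\eta_A,\eta_R,r_d)$. Then $f(\eta_A,\eta_R,r_d)\geq 1+2\eta_A+\varphi_{-5}(\eta_R)$ for all $\eta_A\le r_d/2$ and $\eta_R\le r_d$ (Theorem~\ref{thm:lb-error}).
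\end{enumerate}

In this range,~\eqref{eq:new} is therefore optimal up to $10\eta_R$ queries, and exactly optimal for $\eta_R=0$. The bounds in~\cite{EHL} left the coefficient of $\eta_A$ between $1$ and $2$.

\begin{enumerate}
\item[4.] \textbf{Randomization:} There is a zero-error randomized algorithm that makes at most $n+2$ clean queries in expectation, and at most $n-r+1+2\eta_A+\varphi_{44}(\eta_R)$ on every run, for all values of the errors (Theorem~\ref{thm:random}).
\end{enumerate}

\subsection{Further related work}

\noindent\textbf{Two oracles and predictions.}
Clean and dirty comparisons were studied for sorting by Bai and Coester~\cite{BC} and for priority queues by Benomar and Coester~\cite{BeC}. The work closest to ours is~\cite{EHL}. From it we take the model, the tie-breaking rule, the pass through the elements in weight order, and binary search for a shortest dependent prefix. There, each binary search is amortized against a long linear search before it. We replace the linear search by one query to a short block, whose success saves enough to pay for the binary search. Recent work on matroid bases with uncertain weights~\cite{DHMS} or size-dependent query costs~\cite{BHJM} concerns different models.

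\medskip\noindent\textbf{Group testing.}
If every element is a loop or a coloop, finding a basis is adaptive group testing with an unknown number $d$ of defectives. There, $d\log(n/d)+O(d)$ tests suffice~\cite{DP,ST,CDX}. Wu et al.~\cite{Wu} combine a competitive ratio of $1.431$ with a worst case of $1.4n+13$ tests. Searching in blocks of size about $n/d$ goes back to Hwang~\cite{Hw}, and this idea gives our term $\log(r_d/\eta_R)$. Weighted matroids have the further difficulty that an addition can invalidate an earlier successful test.

\medskip\noindent\textbf{Betting with bounded loss.}
Even-Dar et al.~\cite{EKMW} and Kapralov and Panigrahy~\cite{KP} showed that an online learner can follow a good strategy while losing almost nothing against a fixed baseline. Our randomized algorithm borrows their idea of raising the stakes as gains accumulate. The baseline here is the greedy algorithm.

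\subsection{Preliminaries}

\noindent\textbf{Matroids.}
We use standard terminology~\cite{Ox} and write $S+e$ and $S-e$ for adding and deleting an element. A \emph{loop} lies in no basis and a \emph{coloop} lies in every basis. Given an order of $E$, the \emph{greedy basis} $G$ consists of the elements not spanned by their predecessors. Equivalently, $e\in G$ if and only if $e$ and the earlier elements of $G$ together form an independent set. If the weights are non-increasing along the order, then $G$ has maximum weight. If they are strictly decreasing, it is the only such basis.

\medskip\noindent\textbf{The error measure.}
Let $\cB^*$ and $\cB_d^*$ be the sets of maximum-weight bases of $\cM$ and $\cM_d$. The errors of~\cite{EHL} are
\[
\eta_A=\max_{S\in\cB_d^*}\min_{B\in\cB^*}|B\setminus S|,\qquad
\eta_R=\max_{S\in\cB_d^*}\min_{B\in\cB^*}|S\setminus B|.
\]
Since $|B\setminus S|-|S\setminus B|=r-r_d$ for all such $B$ and $S$, we have $r=r_d+\eta_A-\eta_R$. We assume $r_d\geq1$, since otherwise the greedy algorithm meets all our upper bounds. For $c\ge2$, the function $\varphi_c$ is increasing on $[0,r_d]$.

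Our algorithms first compute some $B_d\in\cB_d^*$. They order $E$ by non-increasing weight, placing elements of $B_d$ first among ties. Let $G$ be the greedy basis of $\cM$ for this order, and put $\alpha=|G\setminus B_d|$ and $\rho=|B_d\setminus G|$. The order remains valid if the weights in $B_d$ are all raised by a sufficiently small amount. Hence $G$ maximizes $|G\cap B_d|$ over $\cB^*$, and
\begin{equation}\label{eq:basic}
\alpha\le\eta_A,\qquad \rho\le\eta_R,\qquad n-r_d=n-r+\alpha-\rho .
\end{equation}

\subsection{Discussion of the model}

\noindent\textbf{Correctness.}
From now on, a \emph{query} is a clean query. An algorithm knows neither $r$ nor the errors, and it must be correct for every clean matroid. The answers it receives thus certify its output, as required in~\cite{EHL}. For randomized algorithms, the instance is fixed before the coins are tossed.

\medskip\noindent\textbf{The form of the guarantee.}
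Result~3 assumes that $f$ does not depend on $n$. We actually prove it for all algorithms that make at most $n+o(n)$ queries when $r_d$ and the errors are fixed. Some assumption is needed. An algorithm could presume $B_d\subseteq G$, examine each other element once, and verify the outcome with one last query. This takes $n-r+1+\eta_A$ queries if $\eta_R=0$, but one removal can force it to start over.

\medskip\noindent\textbf{The logarithmic term.}
The introduction of~\cite{EHL} summarizes one of its lower bounds as $n-r+\eta_R\lceil\log r_d\rceil$. This expression can exceed $n$, so it cannot apply to all $\eta_R$. The counting argument behind it gives the term $\log\binom{r_d}{\eta_R}$, which is compatible with~\eqref{eq:new}. We prove all lower bounds that we use.

\subsection{Organization of the paper}

Section~\ref{sec:warm} explains the main idea for unit weights. Section~\ref{sec:weighted} proves the deterministic upper bounds, and Section~\ref{sec:ext} presents the randomized algorithm. Appendix~\ref{app:lb} contains the lower bounds, and Appendix~\ref{app:random} analyzes the randomized algorithm.

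\section{Warm-up: computing an unweighted basis}\label{sec:warm}

The greedy algorithm settles one element per query. A binary search settles one element with about $\log r_d$ queries. A successful query to a block of $\log r_d$ elements does the opposite, so we run a binary search only after such a success.

Assume unit weights, so that $B_d$ comes first in the order, and let $\ell=\max\{1,\lceil\log r_d\rceil\}$. The \emph{block algorithm} starts with $I=\emptyset$ and $S=B_d$. While $S\neq\emptyset$, it takes the first $\min\{\ell,|S|\}$ elements $T$ of $S$ and queries $I\cup T$.
\begin{itemize}
\item If $I\cup T$ is dependent, it processes $T$ greedily, moving elements from $S$ to $I$, until one element is rejected. That element is deleted from $S$.
\item Otherwise it moves $T$ from $S$ to $I$. If $S$ is still nonempty, it queries $I\cup S$. If this set is independent, all of $S$ moves to $I$. If not, binary search finds the shortest prefix of $S$ that is dependent together with $I$, and the last element of this prefix is deleted.
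\end{itemize}
Finally, it processes $E\setminus B_d$ greedily.

\begin{lemma}
The block algorithm finds a basis with at most $\min\{n-r+2+\eta_A+(\ell+1)\eta_R,\ n+\eta_R\}$ queries.
\end{lemma}

\begin{proof}
The set $I$ stays independent and every deleted element is spanned by its predecessors, so the output is $G$. There are $\rho$ iterations with a deletion, each with at most $\ell+2$ queries. There is at most one other iteration, with at most two queries. Adding the $n-r_d$ final queries and using~\eqref{eq:basic} gives the first bound.

An iteration with a binary search settles $\ell+1$ elements with at most $\ell+2$ queries. An iteration that processes $T$ greedily makes one query more than it settles elements. An iteration without a deletion settles at least one element per query. This gives the second bound.
\end{proof}

\section{Computing a maximum-weight basis}\label{sec:weighted}

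With weights, a block cannot be accepted merely because it is independent together with $I$. An element of $G\setminus B_d$ may lie between two members of the block and displace a later one. We therefore trust a successful query only up to the next addition. We also query a block only when its first element is next in the order. A successful query then always settles at least one element, however soon an addition occurs.

The state consists of the set $I$ of \emph{accepted} elements and the set $U$ of \emph{undecided} elements. Initially $I=\emptyset$ and $U=E$. Accepting or rejecting an element deletes it from $U$. As soon as $U=\emptyset$, even inside a subroutine, the algorithm stops and returns $I$. There are four operations.

\begin{description}
\item[Step.] Let $e$ be the first element of $U$ and query $I+e$. Accept $e$ if this set is independent, and reject $e$ otherwise.

\item[Test of size $t$.] First \emph{advance}, that is, make steps until the first element of $U$ belongs to $B_d$. Let $T$ consist of the first $\min\{t,|U\cap B_d|\}$ elements of $U\cap B_d$, and query $I\cup T$. If this set is dependent, the test \emph{fails}. Otherwise go through $U$ in order, accepting elements of $T$ without a query and making a step on each element outside $B_d$. Stop when all of $T$ is accepted (the test is \emph{completed}) or when one of these steps accepts its element (the test is \emph{interrupted}).

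\item[Scan.] After a failed test, make steps until an element of $B_d$ is rejected.

\item[Search.] After a failed test, use binary search to find the shortest prefix $T'$ of $T$ with $I\cup T'\notin\cI$, and reject its last element. This takes at most $\lceil\log|T|\rceil$ queries.
\end{description}

\begin{lemma}\label{lem:correct}
At all times, $I=G\setminus U$ and all elements of $I$ precede all elements of $U$. A scan rejects an element of $T$ after at most $|T|$ steps on elements of $B_d$.
\end{lemma}

\begin{proof}
Only the first element $e$ of $U$ is ever accepted, which gives the claim about the order. By induction, $I$ is the set of elements of $G$ before $e$. So $e\in G$ if and only if $I+e\in\cI$, and steps are correct. When a test accepts $e\in T$, the set $I+e$ is contained in the independent set that the test queried, so $e\in G$. The element $x$ rejected by a search is spanned by $I\cup(T'-x)$, which precedes it. So $x\notin G$.

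Finally, if a test fails then $T\not\subseteq G$, because $I\subseteq G$. A scan reaches all of $T$ before any other element of $B_d$, which proves the last claim.
\end{proof}

Algorithm~\ref{alg:main} groups these operations into \emph{phases}, each of which looks for one removal. Let $\ell_j$ be the smallest positive integer with $2^{\ell_j}\geq r_d/j$. Phase $j$ uses \emph{short} tests of size $\ell_j$ and \emph{long} tests of size $2^{\ell_j}$. The algorithm tracks its \emph{debt}
\[
D=(\text{number of queries so far})-|E\setminus U|.
\]
The total number of queries is $n$ plus the final debt. The optional \emph{opening} in Line~1 serves to obtain optimal consistency.

\begin{algorithm}[t]
\caption{Maximum-weight basis with additive robustness}\label{alg:main}
\DontPrintSemicolon
\SetKwProg{Proc}{Phase}{:}{}
\KwIn{dirty basis $B_d$, clean oracle, integer $s\ge0$}
(Optional opening) Make tests of size $r_d$ until one is not interrupted\;
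\For{$j=1,2,\dots$}{
  \lIf{$D\geq s$}{\emph{fall back}: make steps until $U=\emptyset$}
  \lElse{run phase $j$}
}
\BlankLine
\Proc{$j$}{
  Make tests of size $\ell_j$ until one is not interrupted\;
  \lIf{\textup{that test failed}}{scan}
  \lElse{make tests of size $2^{\ell_j}$ until one fails, then search}
}
\end{algorithm}

Call a phase \emph{productive} if one of its tests fails. A productive phase rejects exactly one element of $B_d$. An unproductive phase can end only with $U=\emptyset$, so it is the last one.

\begin{lemma}\label{lem:debt}
A phase raises the debt by at most one, and does not raise it if none of its tests fails. The same holds for the opening.
\end{lemma}

\begin{proof}
Steps leave $D$ unchanged, and a failed test raises it by one. A test that does not fail accepts the first element of $T$ without a further query, so it does not raise $D$. This covers the opening and all phases without a search.

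A phase $j$ with a search contains a completed short test. That test had $|T|=\ell_j$, since elements of $B_d$ remained undecided after it. It therefore changed $D$ by $1-\ell_j$. The failed long test adds $1$, and the search adds at most $\ell_j-1$. The sum is at most $1$.
\end{proof}

Each element outside $B_d$ is settled by exactly one step. We call all other queries \emph{extra}. By~\eqref{eq:basic}, the total number of queries is
\begin{equation}\label{eq:total}
n-r+\alpha-\rho+(\text{number of extra queries}).
\end{equation}
Each test has one extra query. An interrupted test ends by accepting an element of $G\setminus B_d$, so there are at most $\alpha$ interrupted tests.

\begin{lemma}\label{lem:count}
Apart from interrupted tests, all phases together make at most $\max\{2,\varphi_6(\rho)\}$ extra queries. This remains true if further elements are settled between phases, provided the invariant of Lemma~\ref{lem:correct} is kept.
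\end{lemma}

\begin{proof}
Let $\pi\le\rho$ be the number of productive phases. Every phase has index at most $\pi+1$, so every long test has size at least $r_d/(\pi+1)$. Each completed long test except the last thus accepts at least $r_d/(\pi+1)$ elements of $B_d$, and the last accepts at least one. Hence at most $\pi+1$ long tests are completed.

Now set aside interrupted tests and completed long tests. A productive phase $j$ has at most $1+\ell_j$ other extra queries if it scans, and at most $2+\ell_j$ if it searches. An unproductive phase has at most one. Since $\ell_j\le\log(r_d/j)+1$ for $j\le r_d$, the number to be bounded is at most
\[
(\pi+1)+1+\sum_{j=1}^{\pi}(\ell_j+2)\ \le\ \log\frac{r_d^{\pi}}{\pi!}+4\pi+2 .
\]
For $\pi=0$ this equals $2$. For $\pi\geq1$ we use $\pi!\geq\pi^\pi \mathrm{e}^{1-\pi}\geq\pi^\pi4^{1-\pi}$ and obtain at most
\[
\pi\log(r_d/\pi)+2(\pi-1)+4\pi+2=\varphi_6(\pi)\le\varphi_6(\rho).\qedhere
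\]
\end{proof}

\begin{theorem}\label{thm:threshold}
Algorithm~\ref{alg:main} computes a maximum-weight basis of $\cM$.
\begin{enumerate}[(a)]
\item With the opening and $s\geq1$, it makes at most $n+\min\{s,\eta_R+1\}$ queries. If $\eta_R<\max\{1,s-1\}$, it makes at most $n-r+1+2\eta_A+\varphi_5(\eta_R)$ queries.
\item Without the opening and with $s\geq0$, it makes at most $n+\min\{s,\eta_R\}$ queries. If $\eta_R<s$, it makes at most $n-r+2+2\eta_A+\varphi_5(\eta_R)$ queries.
\end{enumerate}
\end{theorem}

\begin{proof}
The output is $G$ by Lemma~\ref{lem:correct}. A phase starts only if $D\le s-1$, and at most $\rho$ phases are productive. By Lemma~\ref{lem:debt}, at each check of the debt and at termination we have $D\le\min\{s,\rho+1\}$ in case~(a) and $D\le\min\{s,\rho\}$ in case~(b). This proves the first bound in each case.

For the second bound in~(a), suppose first that $\rho=0$. Then no test fails, so the opening ends with a completed test, after which all of $B_d$ is accepted. There are at most $\alpha+1$ extra queries. If $\rho\geq1$, the assumption gives $\rho+1<s$, so the algorithm does not fall back. The opening has one test that is not interrupted, and $\varphi_6(\rho)\ge 2$. By Lemma~\ref{lem:count}, there are at most $1+\alpha+\varphi_6(\rho)$ extra queries. In both cases,~\eqref{eq:total} is at most $n-r+1+2\alpha+\varphi_5(\rho)$, and~\eqref{eq:basic} gives the claim.

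In~(b), the assumption gives $\rho<s$, so again there is no fallback. There are at most $2+\alpha+\varphi_6(\rho)$ extra queries, and we conclude in the same way.
\end{proof}

Choosing $s$ close to $r_d/k$ gives the main theorem in the parametrization of~\eqref{eq:old}.

\begin{theorem}\label{thm:main}
For each integer $k\geq1$, a deterministic algorithm that does not know $\eta_A$ or $\eta_R$ finds a maximum-weight basis of $\cM$ with at most
\[
\min\Big\{n-r+k+2\eta_A+\max\{k\eta_R,\ \varphi_5(\eta_R)\},\ \ n+\frac{r_d}{k},\ \ n+\eta_R+1\Big\}
\]
queries.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:main} with $s=\lfloor r_d/k\rfloor$, using the opening if and only if $k=1$. Theorem~\ref{thm:threshold} gives the last two bounds. It also gives the first bound when $\eta_R$ is below the respective threshold. For larger $\eta_R$ we use the identity $n+\eta_R=n-r+\eta_A+r_d$.

If $k\geq2$ and $\eta_R\geq s$, then $r_d<k(\eta_R+1)$. The number of queries is at most $n+\eta_R\le n-r+k+\eta_A+k\eta_R$.

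If $k=1$ and $\eta_R\geq\max\{1,r_d-1\}$, then $r_d\le2\eta_R\le\varphi_5(\eta_R)$. The number of queries is at most $n+\eta_R+1\le n-r+1+\eta_A+\varphi_5(\eta_R)$.
\end{proof}

For unit weights, $B_d$ precedes all other elements and no test is interrupted. Both theorems then hold with $\eta_A$ in place of $2\eta_A$, which also improves the unweighted bound of~\cite[Theorem~2.3]{EHL}.

\section{Extensions and future work}\label{sec:ext}

\subsection{Randomized algorithms}

A deterministic algorithm can be made to lose one query per removal until its allowance $s$ is gone. We now let the algorithm earn the cost of each phase beforehand, by testing pairs at random times.

The algorithm keeps a counter $z$, initially $6$, and plays \emph{rounds}. A round begins by advancing. If only one element of $B_d$ is undecided, the algorithm finishes with steps, and we do not count this as a round. Otherwise let $x$ and $y$ be the first two elements of $U\cap B_d$. With probability $p=(7/8)^z$, the algorithm \emph{bets}.
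\begin{itemize}
\item If it bets, it makes a test of size $2$. If the test fails, it makes a step on $x$. If that step accepts $x$, it rejects $y$ without a query.
\item If it does not bet, it makes steps until it rejects an element of $B_d$, accepts an element outside $B_d$, or accepts $y$.
\end{itemize}
The round is \emph{bad} if $x\notin G$. It is \emph{good} if $x,y\in G$ and no element of $G$ lies between them. Otherwise it is \emph{neutral}. The algorithm learns the type whether or not it bets: the round is bad exactly when it rejects $x$, and good exactly when it accepts $y$. A bad round replaces $z$ by $z+11$, and a good round replaces $z$ by $\max\{z-1,0\}$. A bet is \emph{won} if the round is good and \emph{lost} if it is bad.

The \emph{betting algorithm} starts with the opening. Then, for $j=1,2,\dots$, it plays rounds until it has won two more bets, and runs phase $j$. Before each round and each phase, it falls back if $D\geq s$.

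\begin{theorem}\label{thm:random}
Let $s$ be a positive integer or $\infty$. On every instance, the betting algorithm returns a maximum-weight basis, and its number of queries is
\begin{enumerate}[(i)]
\item at most $n+s$ on every run;
\item at most $n+2$ in expectation;
\item at most $n-r+1+2\eta_A+\varphi_{44}(\eta_R)$ with probability at least $1-2^{2-s}$, and on every run if $s=\infty$ or $\eta_R=0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:random}. A fallback makes at most $r_d$ extra queries. Hence $s=\lceil\log r_d\rceil+2$ gives a worst case of $n+O(\log r_d)$, while the bound in~(iii) holds in expectation up to one query.

\subsection{Open questions}

We have not optimized the constants $5$ and $44$, and the best coefficient of the term linear in $\eta_R$ remains open. Our lower bound for the coefficient of $\eta_A$ uses an adaptive adversary. We do not know whether a randomized algorithm can achieve a coefficient below $2$ in expectation.

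\appendix

\section{Lower bounds}\label{app:lb}

In this appendix, algorithms are deterministic and, without loss of generality, never repeat a query. The dirty matroid is always $(E,2^{B_d})$. If two clean matroids give the same answers throughout a run, they must share a maximum-weight basis. We first record three consequences.

\begin{lemma}\label{lem:cert}
Consider a run of a correct algorithm on a matroid $\cM$.
\begin{enumerate}[(i)]
\item If $\cM$ has positive rank, some query is a basis.
\item For every loop $x$, some query $Q$ contains $x$ and has $Q-x$ independent.
\item If $\cM=\cM_1\oplus\cM_2$, where $\cM_1$ has ground set $E_1$, has rank $r_1$ and is representable over $\mathbb R$, then $Q\cap E_1$ is dependent for at least $|E_1|-r_1$ queries $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
If (i) fails, truncating $\cM$ by one rank changes no answer. If (ii) fails, turning $x$ into a coloop changes no answer. In both cases the two matroids have no common basis.

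For (iii), let $N\subseteq\mathbb R^{E_1}$ be the kernel of a matrix representing $\cM_1$. For each query with $Q\cap E_1$ dependent, choose a nonzero vector of $N$ supported in $Q\cap E_1$. Let $N'\subseteq N$ be the span of these vectors, and let $\cM_1'$ be represented by a matrix with kernel $N'$. Independent sets of $\cM_1$ are independent in $\cM_1'$, and the queried dependent sets remain dependent. So $\cM_1'\oplus\cM_2$ gives the same answers as $\cM$ and must have the same rank. Hence $\dim N'=\dim N=|E_1|-r_1$.
\end{proof}

The next theorem shows that both thresholds in Theorem~\ref{thm:threshold} are exact. Its instances are group testing instances with unit weights.

\begin{theorem}\label{thm:lb-threshold}
Let $n\geq r_d\geq2$. For every deterministic algorithm with robustness $n+s$, there is an instance with $\eta_A=0$ and $\eta_R\le s$ on which it makes at least $n+\eta_R$ queries. If the algorithm has consistency $n-r+1$, the instance can be chosen with $\eta_R\le\max\{1,s-1\}$.
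\end{theorem}

\begin{proof}
An adversary gradually labels the elements as loops or coloops. It also records some queries as \emph{pools}. A pool is \emph{active} while it contains no labeled loop. A query $Q$ is handled by the first applicable rule.
\begin{enumerate}
\item If $Q$ contains a labeled loop, answer dependent. If it consists of labeled coloops, answer independent.
\item If $Q\not\subseteq B_d$, label one element of $Q\setminus B_d$ as a loop and answer dependent.
\item If $Q$ has at least two unlabeled elements, make it a pool and answer dependent.
\item Let $x$ be the only unlabeled element of $Q$. Label $x$ as a loop if it lies in an active pool, and as a coloop otherwise. Answer accordingly.
\end{enumerate}
An active pool always has at least two unlabeled elements. So if some $x$ is unlabeled, we can make all other unlabeled elements loops, and both labels for $x$ agree with all answers. The algorithm therefore cannot stop until every element is labeled. At that point no pool is active, and the labels define a matroid with $\eta_A=0$ that agrees with all answers.

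Exactly $n$ queries assign a label. Each loop in $B_d$ deactivates a pool, so at least $\eta_R$ further queries are pools. Thus there are at least $n+\eta_R$ queries, and robustness gives $\eta_R\le s$.

Now assume consistency $n-r+1$. On $\cM=\cM_d$, Lemma~\ref{lem:cert} forces the query $B_d$ and $n-r$ queries not contained in $B_d$, so there is no other query. Our adversary answers like $\cM_d$ until the first query contained in $B_d$. That query is therefore $B_d$ itself, and it becomes a pool. Modify Rule~4 so that $x$ becomes a loop exactly when
\begin{enumerate}[(a)]
\item $x$ lies in an active pool other than $B_d$, or
\item $B_d$ is active and has exactly two unlabeled elements.
\end{enumerate}
Active pools still have at least two unlabeled elements, so the argument above still applies. If (b) ever occurs, then $x$ is the first loop in $B_d$ and lies in every active pool. Afterwards no pool is active and none can be created, so $\eta_R=1$. If (b) never occurs, there are at least $\eta_R$ pools besides $B_d$, so $\eta_R+1\le s$.
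\end{proof}

It follows that, for fixed $k\geq9$, the term $k\eta_R$ in Theorem~\ref{thm:main} cannot be replaced by $\kappa\eta_R$ with a constant $\kappa<k$. Indeed, take $n=r_d$. The instance above has $n-r=\eta_R\le n/k$, so such a bound would give $n\le k+(n/k)\max\{\kappa,\log k+5\}$. This is false for large $n$.

We turn to the error dependence. The removal term comes from the usual counting argument, which is also used in~\cite{EHL}. The new part is to force two queries per addition, none of which helps to locate the removals.

\begin{theorem}\label{thm:lb-error}
Fix $r_d\geq1$. Consider a deterministic algorithm that, for each fixed pair of error values, makes at most $n+o(n)$ queries on instances with dirty rank $r_d$. For all integers $0\le\alpha\le r_d/2$ and $0\le\rho\le r_d$ and all sufficiently large $n$, there is an instance with $\eta_A=\alpha$ and $\eta_R=\rho$ on which it makes at least
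\[
n-r+1+2\alpha+\varphi_{-5}(\rho)
\]
queries.
\end{theorem}

We first describe and analyze the adversary for the main case $b:=\alpha-\rho\geq1$.

\paragraph{The instance.}
In order of strictly decreasing weight, the ground set is
\[
p_1,\ X_1,\ p_2,\ X_2,\ \dots,\ p_b,\ X_b,\ Y .
\]
Here the $p_i$ are single elements, $|Y|=r_d-b$, and each \emph{group} $X_i$ has at least $\lfloor(n-r_d)/b\rfloor$ elements. Let $B_d=\{p_1,\dots,p_b\}\cup Y$. Note that $|Y|\geq\max\{\rho,r_d/2\}$.

The adversary assigns permanent \emph{levels} in $\{0,\dots,2b,\infty\}$. Initially $p_i$ has level $2i-1$ and the elements of $Y$ have level $\infty$. Elements without a level are \emph{fresh}. Let $V_j$ be the set of elements of level at most $j$. Let $E_2$ be the set of elements of level $\infty$, and let $E_1=E\setminus E_2$. The group $X_i$ is \emph{open} until it contains an element of level $2i$, and \emph{closed} afterwards.

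In the current matroid $\cM_1$ on $E_1$, a set $S$ is independent if it has no fresh element and
\begin{equation}\label{eq:nested}
|S\cap V_j|\le j\qquad\text{for }0\le j\le2b .
\end{equation}
This nested matroid is represented over $\mathbb R$ by assigning to each element of level $j$ a generic vector supported on the first $j$ coordinates, and zero to each fresh element. The adversary also keeps a nonempty family $\cF$ of \emph{candidate} matroids on $E_2$. At first, the only candidate is the free matroid on $Y$.

For $0\le j\le 2b$, let $h(j)$ be the maximum of $|T\cap V_j|$ over the queries $T$ answered independent so far, or $0$ if there are none. Call $S$ \emph{confirmed} if $|S\cap V_j|\le h(j)$ for all these $j$.

\paragraph{The adversary.}
A query $Q$ is handled by the first applicable rule.
\begin{enumerate}
\item If $Q$ meets $V_0$, answer dependent.
\item Suppose $Q=S+x$, where $x$ is a fresh element of an open group $X_i$, and $S\subseteq V_{2i-1}$ is confirmed. \emph{Expose} $x$: give it level $2i$ if $|S|=2i-1$, and level $2i-1$ otherwise. Answer independent.
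\item If $Q$ contains fresh elements, \emph{discard} two of them, or the only one, by assigning level $0$. Answer dependent.
\item If $Q\cap E_1$ is dependent in $\cM_1$, answer dependent.
\item Give an answer that at least half of the candidates give on $Q\cap E_2$, and delete the other candidates from $\cF$.
\end{enumerate}
When $X_b$ is closed, the adversary gives level $\infty$ to $\rho$ fresh elements $z_1,\dots,z_\rho$ of $X_b$. Lemma~\ref{lem:fresh} shows that these exist. It then replaces $\cF$ by $\binom{|Y|}{\rho}$ candidates. For each $\rho$-subset $\{y_1,\dots,y_\rho\}$ of $Y$, listed in order, the candidate is the free matroid on $Y$ extended by making each $z_t$ parallel to $y_t$.

Every past query that contains a currently fresh element also meets $V_0$. Assigning levels to fresh elements therefore contradicts no past answer. By induction, $h(j)\le j$, the set $S+x$ in Rule~2 satisfies~\eqref{eq:nested}, and all answers agree with $\cM_1\oplus\cM_2$ for every $\cM_2\in\cF$.

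\begin{lemma}\label{lem:fresh}
While a group is open, only $o(n)$ of its elements are not fresh.
\end{lemma}

\begin{proof}
For clean matroids of rank at most $2r_d$, the errors take finitely many values. So there is $C=o(n)$, with $C\ge0$, such that the algorithm makes at most $n+C$ queries on each of them. At any moment, we may take such a matroid that agrees with the answers so far and let the algorithm finish its run on it. All matroids that we use in this way have rank at most $2b+|Y|\le2r_d$.

First finish the run on $\cM_1\oplus\cM_2$ for some $\cM_2\in\cF$. By Lemma~\ref{lem:cert}(iii), at least $|E_1|-2b\geq n-2r_d$ queries are dependent. Hence at most $C+2r_d$ elements have been exposed. Let $L$ be the set of elements that are currently fresh or discarded. Then $|E\setminus L|\le C+4r_d$, so each finished run has at most $|L|+K$ queries, where $K=2C+4r_d=o(n)$.

Suppose that all elements of $L$ are loops in the matroid used to finish the run. By Lemma~\ref{lem:cert}(ii), we can fix for each $x\in L$ a \emph{witness}: a query $Q$ with $Q\cap L=\{x\}$ and $Q-x$ independent. The witnesses are distinct, so at most $K$ queries are not witnesses.

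Let $X_i$ be open. Each past query that discarded an element of $X_i$ is of one of the following three kinds.

\emph{The query discarded two elements.} It meets $L$ at least twice, so it is not a witness in the run on $\cM_1\oplus\cM_2$. There are at most $K$ such queries.

\emph{The query was $S+x$, it discarded only $x$, and $S\not\subseteq V_{2i-1}$.} Then some $u\in S$ has level at least $2i$. We claim that the run on $\cM_1\oplus\cM_2$ has a second query that meets $L$ exactly in $x$. Otherwise, making $x$ parallel to $u$ changes no answer, because $S+x$ stays dependent and every other query containing $x$ contains another loop. As $X_i$ is open, all predecessors of $x$ lie in $L\cup V_{2i-1}$. In $\cM_1\oplus\cM_2$ this set does not span $u$. For finite levels this follows from~\eqref{eq:nested}, and otherwise $u$ is a non-loop of $\cM_2$. So after the change, $x$ belongs to the unique maximum-weight basis, whereas before it was a loop. This contradiction proves the claim. Each such $x$ thus yields its own non-witness, and there are at most $K$ queries of this kind.

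\emph{The query was $S+x$, it discarded only $x$, and $S$ was not confirmed.} The values $h(j)\le j$ never decrease, so $h$ changes at most $b(2b+1)$ times. Consider a period in which $h$ is constant, and stop after the last query of this kind in that period. Let $\cM_1^h$ be the nested matroid obtained by replacing the right-hand side of~\eqref{eq:nested} with $h(j)$. Then $\cM_1^h\oplus\cM_2$ agrees with all answers so far: dependent sets remain dependent, and independent queries remain independent by the definition of $h$. Finish the run on this matroid. For each query $S+x$ of this kind in the period, $S$ is dependent, so the query is not a witness. There are thus at most $K$ such queries per period.

Since $b$ is fixed, $X_i$ has $O(K)=o(n)$ exposed or discarded elements.
\end{proof}

For large $n$, the elements $z_1,\dots,z_\rho$ therefore exist. The algorithm cannot stop while some element $x$ is fresh. Indeed, $x$ would be a loop of $\cM_1$, and every query containing $x$ would contain another loop, contrary to Lemma~\ref{lem:cert}(ii). By Lemma~\ref{lem:fresh}, all groups are eventually closed.

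\begin{lemma}\label{lem:two}
There are at least $2b$ queries answered independent, each of which exposes an element or is made before $X_b$ is closed.
\end{lemma}

\begin{proof}
Exactly $b$ queries close a group. We find $b$ others.

Let $t$ be the largest $i\geq 1$ with $h(2i-1)=2i-1$, or $0$ if there is none. A query that closes $X_i$ requires $t\geq i$ beforehand. It has size $2i\le 2t$, so it does not increase $t$. Consequently, $t$ reaches $b$ before $X_b$ is closed.

Suppose a query $T$ increases $t$ to $t'$. Then $T$ is independent and $|T\cap V_{2t'-1}|=2t'-1$. At this moment no element has a finite even level above $2t$. Call an exposed element of $T$ \emph{relevant} if its level lies strictly between $2t$ and $2t'$. Such levels are odd, so the queries that exposed relevant elements closed no group. We assign $t'-t$ queries to this increase.

\emph{Case 1: $T$ exposes no element.} Since $|T\cap V_{2t}|\le2t$, at least $2(t'-t)-1$ elements of $T$ have levels in $\{2t+1,\dots,2t'-1\}$. At most $t'-t$ of them belong to $B_d$, so at least $t'-t-1$ are relevant. We assign the queries that exposed them, together with $T$.

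\emph{Case 2: $T=S+x$ exposes $x$ at level $2i-1$.} Since $S$ is confirmed, $h(j)$ does not change for $j<2i-1$. Also $|T|\le2i-1$. Hence $t'=i$, and $x$ is relevant. If $t'\geq t+2$, then $|T\cap V_{2t+1}|\le h(2t+1)\le2t$. In that case at least $2(t'-t)-1$ elements of $T$ have levels in $\{2t+2,\dots,2t'-1\}$, and at most $t'-t-1$ of them belong to $B_d$. So for every $t'>t$ there are at least $t'-t$ relevant elements. We assign the queries that exposed them.

Different increases use disjoint ranges of levels, and the queries $T$ of Case~1 expose nothing. So no query is assigned twice. The increases sum to $b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb-error}]
Let $\alpha>\rho$ and use the adversary above. With the candidate defined by $\{y_1,\dots,y_\rho\}$, the unique maximum-weight basis consists of the elements $p_i$, the $b$ elements of levels $2,4,\dots,2b$, the elements $z_1,\dots,z_\rho$, and $Y\setminus\{y_1,\dots,y_\rho\}$. These bases differ, so only one candidate is left when the algorithm stops. The final instance has $\eta_A=b+\rho=\alpha$, $\eta_R=\rho$ and $r=r_d+b$.

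We count three disjoint classes of queries.
\begin{itemize}
\item By Lemma~\ref{lem:cert}(iii), at least $|E_1|-2b=n-r-\rho$ queries have a dependent intersection with the final set $E_1$.
\item Lemma~\ref{lem:two} provides $2b=2\alpha-2\rho$ queries.
\item The third class consists of the queries handled by Rule~5 after $X_b$ is closed. Each keeps at least half of the candidates. For $\rho\geq1$ there are thus at least $\log\binom{|Y|}{\rho}\geq\rho(\log(r_d/\rho)-1)$ of them. For $\rho=0$ there is at least one, namely the basis from Lemma~\ref{lem:cert}(i), which contains both $Y\ne\emptyset$ and the element of level $2b$.
\end{itemize}
The total is at least $n-r+1+2\alpha$ for $\rho=0$, and at least $n-r+2\alpha+\varphi_{-4}(\rho)$ for $\rho\geq1$. Both imply the claim.

It remains to treat $\alpha\le\rho$. Make $\alpha$ fixed elements outside $B_d$ coloops, and make the other $n-r_d-\alpha=n-r-\rho$ elements outside $B_d$ loops. Inside $B_d$, an unknown set of $\rho$ elements are loops and the rest are coloops. The adversary answers so as to keep at least half of the possible sets. By Lemma~\ref{lem:cert}(ii), at least $n-r-\rho$ queries contain a fixed loop, and these eliminate no set. At least $\log\binom{r_d}{\rho}$ other queries are needed. For $\rho\geq1$ the total is at least $n-r+\varphi_{-1}(\rho)$, which suffices because $4\rho\geq1+2\alpha$. For $\alpha=\rho=0$, Lemma~\ref{lem:cert}(i) adds one query to the $n-r$ already counted.
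\end{proof}

\section{Proofs omitted from Section~\ref{sec:ext}}\label{app:random}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
The only new operation is rejecting $y$ without a query. It occurs when, for the set $I$ at the time of the test, $I+x$ is independent and $I+x+y$ is dependent. Then $y$ is spanned by its predecessors. So Lemma~\ref{lem:correct} continues to hold, and the output is $G$.

\paragraph{Proof of the robustness bounds.}
A round without a bet leaves $D$ unchanged. Consider a round with a bet.
\begin{itemize}
\item If it is good, the test is completed and $D$ drops by one.
\item If it is bad, the test fails, a step rejects $x$, and $D$ rises by one.
\item If it is neutral, either the test is interrupted after accepting $x$, or it fails and two queries settle $x$ and $y$. In both cases $D$ is unchanged.
\end{itemize}
Thus the opening, each round and each phase raise $D$ by at most one. Rounds and phases start only if $D\le s-1$, which proves~(i).

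Let $W$ be the number of lost bets minus half the number of won bets. Each phase is preceded by two won bets of its own. By Lemma~\ref{lem:debt}, we have $D\le1+W$ at every check of the debt and at termination.

We show that $\Phi=2^W(1+2p)$ does not increase in expectation. It changes only in good and bad rounds. The type of a round is determined by the instance and the history before its coin is tossed, so we condition on that history. Let $\Phi'$ be the value after the round. In a bad round, $p$ is multiplied by $(7/8)^{11}<1/4$. Since $p\le1$,
\[
\mathbb E[\Phi']\le2^W(1+p)(1+p/2)\le2^W(1+2p).
\]
In a good round, $p$ grows by a factor of at most $8/7$. Since $1-2^{-1/2}>2/7$,
\[
\mathbb E[\Phi']\le2^W\Big(1-\frac{2p}7\Big)\Big(1+\frac{16p}7\Big)\le2^W(1+2p).
\]
Initially $\Phi=1+2(7/8)^6<2$, and there are at most $n$ rounds. Hence the final value of $W$ satisfies $\mathbb E[2^W]\le2$. Jensen's inequality gives $\mathbb E[W]\le1$, so the expected final debt is at most $2$. This proves~(ii).

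A fallback requires $W\geq s-1$, and $W$ does not change afterwards. By Markov's inequality, a fallback has probability at most $2^{2-s}$. For $s=\infty$ it never occurs.

\paragraph{Proof of the error-dependent bound.}
If $\rho=0$, the opening accepts all of $B_d$, and the bound follows as in Theorem~\ref{thm:threshold}. Let $\rho\geq1$. We count the extra queries made outside a fallback. Let $\pi$ be the number of productive phases, and let $\sigma$ be the number of rounds that reject an element of $B_d$. Then $\pi+\sigma\le\rho$.
\begin{itemize}
\item The opening has one test that is not interrupted.
\item An interrupted test has one extra query. So does a round without a bet that ends by accepting an element outside $B_d$. Each of these ends with its own element of $G\setminus B_d$, so together they have at most $\alpha$ extra queries.
\item The phases have at most $\varphi_6(\rho)$ further extra queries, by Lemma~\ref{lem:count}.
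\item The $\sigma$ rounds that reject an element of $B_d$ have at most two extra queries each.
\item At most $2(\pi+1)$ bets are won, with one extra query each.
\item A good round without a bet has two extra queries. It can occur only when $z>0$, and it lowers $z$ by one. As at most $\sigma$ rounds are bad, there are at most $6+11\sigma$ such rounds.
\item Finishing with one undecided element of $B_d$ takes one extra query.
\end{itemize}
The sum is at most
\[
1+\alpha+\varphi_6(\rho)+24\sigma+2\pi+15\ \le\ 1+\alpha+\varphi_6(\rho)+39\rho\ =\ 1+\alpha+\varphi_{45}(\rho).
\]
By~\eqref{eq:total} and~\eqref{eq:basic}, a run without a fallback makes at most $n-r+1+2\eta_A+\varphi_{44}(\eta_R)$ queries. This proves~(iii).
\end{proof}

\end{document}
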